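# Cross couplings can beat the algebraic connectivity: Convergence rates of cooperative opinion dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much the cross couplings between topics can accelerate consensus in the inverse-proportional opinion model of Ahn et al. We use the exact sign function, unit direct weights, and one nonnegative positive semidefinite coupling matrix on all edges. Without cross couplings, the convergence rate is almost surely the algebraic connectivity $\lambda_2$. With them, the worst-case rate is still $\lambda_2$, and for $n$ agents with independent uniform opinions the rate is $O(n\lambda_2)$ in probability on every connected network. We show that this limit is attained up to a factor of order $\log^2 n$, for every fixed and sufficiently small positive cross weight common to all pairs of topics. The networks consist of hubs joined through sufficiently many agents of degree two. With high probability their rate is exactly $2$, although $\lambda_2$ can be $O(\log^2 n/n)$.

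**Index Terms**—Cooperative opinion dynamics, convergence rate, algebraic connectivity, sliding modes, random initial opinions.

## I. Introduction

In linear consensus on a connected undirected graph, disagreement decays at the rate $\lambda_2$, the smallest positive Laplacian eigenvalue [3]. Faster protocols have been obtained by optimizing the weights [4], by adding memory [5], and by discontinuous feedback whose strength does not vanish with the disagreement [6], [7]. Linear models with several interdependent topics were developed in [8]–[10]. Their rates are again eigenvalues of a fixed matrix.

Ahn et al. [1], [2] proposed a different coupling, in which disagreement on one topic pulls two neighbors together on another. They proved consensus when each topic is directly coupled over a connected graph. From their Lyapunov computation they also inferred that cross couplings may make consensus faster [1, Sec. III-B]. That computation does not say whether the exponential rate changes, by how much, or for which initial opinions. To our knowledge these questions have not been studied.

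This paper makes three contributions, all under Assumption 1 below. First, we bound the gain. The worst-case rate never improves, and for independent uniform opinions the rate improves by a factor of at most order $n$. Second, we give bounded-degree networks on which an open set of initial opinions converges at a rate independent of $n$. Third, as the main result, we show that this behavior can be typical. For weak uniform cross couplings on suitable hub networks, uniform random opinions converge at rate exactly $2$ with probability at least $1-1/n$. The gain can be of order $n/\log^2 n$, which nearly matches the upper bound.

The mechanism resembles dry friction. An agent who disagrees with two neighbors on one topic ties them together on all other topics. Different agents retain disagreements on different topics, so each topic suppresses the slow modes of the others.

Two ideas come from elsewhere. Monotonicity of the Rayleigh quotient is standard for homogeneous gradient flows [11]. Comparing a random force on a set with a cost on its boundary is the argument of Imry and Ma [12].

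Section II describes the model and the networks. Section III contains the analysis, Section IV gives examples, and Section V concludes.

## II. Modeling

There are $n\ge2$ agents and $d\ge2$ topics. The interaction graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected, with Laplacian $L$. The opinion of agent $i$ on topic $p$ is $x_{i,p}$.

**Assumption 1.** Every edge has the same coupling matrix $K=[k_{p,q}]$. It is symmetric, positive semidefinite and entrywise nonnegative, and $k_{p,p}=1$.

The inverse-proportional model of [1] then reads

$$\dot x_{i,p}=\sum_{j\in\mathcal N_i}\Big[(x_{j,p}-x_{i,p})+\sigma^{i,j}_p\sum_{q\ne p}k_{p,q}|x_{j,q}-x_{i,q}|\Big].\tag{1}$$

Here $\sigma^{i,j}_p=-\sigma^{j,i}_p$ is the sign of $x_{j,p}-x_{i,p}$. Solutions are understood in the sense of Filippov, so $\sigma^{i,j}_p\in[-1,1]$ at a tie. We call the two summands the *direct term* and the *cross term*.

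With absolute values taken entrywise, let

$$E(x)=\tfrac12\sum_{(i,j)\in\mathcal E}|x_j-x_i|^TK\,|x_j-x_i|.\tag{2}$$

The form $u^TKu$ is convex, and nondecreasing on the nonnegative orthant. Hence $E$ is convex, and (1) is the inclusion $\dot x\in-\partial E(x)$. For a finite convex function, this inclusion has a unique locally Lipschitz solution from each initial point, and $\dot E=-\|\dot x\|^2$ almost everywhere [13]. All differential relations below hold almost everywhere.

By antisymmetry, the average opinion vector $x^\star$ is constant. For each real $u$, the sums $\sum_i(x_{i,p}-u)_+^2$ and $\sum_i(u-x_{i,p})_+^2$ are nonincreasing, so each topic stays in its initial range. We write $y_i=x_i-x^\star$.

**Definition 1.** For $y(0)\neq0$, the *rate* is $\rho=-\lim_{t\to\infty}t^{-1}\log\|y(t)\|$.

If $K=I$, then $\rho=\lambda_2$ for almost every initial condition.

**Definition 2.** Let $\mathcal H$ be a connected simple graph with $\ell\ge1$ edges. Its vertices are called *hubs* and its edges *links*. The network $\mathcal H[M]$ replaces each link by $M$ new agents, called its *members*, each adjacent only to the two hubs of that link.

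For a set $B$ of hubs, let $V(B)$ be the sum of their degrees in $\mathcal H$, and let $P(B)$ be the number of links leaving $B$. The *conductance* of $\mathcal H$ is

$$\Phi=\min\{P(B)/V(B):0<V(B)\le\ell\}\in[1/\ell,1].$$

**Example 1.** If $\mathcal H$ is a path with $\ell\ge2$ links, we call $\mathcal H[M]$ a *necklace*. It has $n\le3\ell M$ agents. The test vector equal to $j$ at hub $j$, and to $j-\frac12$ at the members between hubs $j-1$ and $j$, gives $\lambda_2\le6/(\ell^2-1)\le8/\ell^2$.

## III. Analysis

### A. Limits on the Rate

Let $R=2E(y)/\|y\|^2$ and $\hat y=y/\|y\|$.

**Lemma 1.** *There is a finite set $\Lambda$, depending only on $\mathcal G$ and $K$, such that every solution with $y(0)\ne0$ satisfies*

$$\tfrac{d}{dt}\|y\|=-R\|y\|,\qquad \dot R=-2\|\dot{\hat y}\|^2,\tag{3}$$

$$\|\dot{\hat y}\|^2\ge(R-u)(u'-R)\quad\text{if }u<u'\text{ and }(u,u')\cap\Lambda=\emptyset.\tag{4}$$

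*The rate exists, equals $\lim R$, belongs to $\Lambda$, and is at least $\lambda_2$.*

*Proof.* At almost every time, each vanishing opinion difference has zero derivative. Thus $\dot y$ lies in the subspace defined by the current ties. The undetermined terms of (1) are orthogonal to this subspace. Projecting gives $\dot y=-L_\pi y$, where $L_\pi$ is the symmetric operator on the subspace that represents $2E$ with the current sign pattern $\pi$ frozen.

It follows that $R=\hat y^TL_\pi\hat y$ and $\dot{\hat y}=-(L_\pi-R)\hat y$. Together with $\dot E=-\|\dot y\|^2$, this gives (3). Since $R$ is bounded, $y$ never vanishes.

Let $\Lambda$ collect the eigenvalues of all the $L_\pi$. Then (4), which is Temple's inequality, follows from $(L_\pi-u)(L_\pi-u')\succeq0$. By (3), $R$ decreases to $\rho$, and (4) forces $\rho\in\Lambda$. Finally, $R\ge\lambda_2$ because the off-diagonal terms in (2) are nonnegative. ∎

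Put $\|y\|_{-1}^2=y^T(L^+\otimes I)y$, where $L^+$ is the pseudoinverse.

**Theorem 1.** *Under Assumption 1 the following hold.*

1. *$\rho=\lambda_2$ on a nonempty open set of initial opinions.*
2. *Whenever $y(0)\ne0$,*
$$\rho\le\lambda_{\max}(K)\,\|y(0)\|^2/\|y(0)\|_{-1}^2.\tag{5}$$
3. *If the $x_{i,p}(0)$ are independent and uniform on $[-1,1]$, then for all $u>0$,*
$$\Pr(\rho\ge u\,n\lambda_2)\le(2d^2/u)^{d/2}.$$

*Proof.* 1) Choose $u'>\lambda_2$ with $(\lambda_2,u')\cap\Lambda=\emptyset$. By Lemma 1, $\rho=\lambda_2$ on the open set $\{R<u'\}$. This set contains the state with a $\lambda_2$-eigenvector in one topic and zero in the others.

2) Let $D$ be the incidence matrix of $\mathcal G$. Then $\dot y=-(D^T\otimes I)F$, where the entries of $F$ on edge $(i,j)$ are bounded in modulus by those of $K|x_j-x_i|$. Since $DL^+D^T$ is an orthogonal projection and $K^2\preceq\lambda_{\max}(K)K$,

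$$\|\dot y\|_{-1}\le\|F\|\le\sqrt{\lambda_{\max}(K)R}\,\|y\|\le-\sqrt{\lambda_{\max}(K)/\rho}\;\tfrac d{dt}\|y\|.$$

Integrating over $[0,\infty)$ gives (5).

3) Let $\phi$ be a unit $\lambda_2$-eigenvector, and put $\xi_p=\sum_i\phi_ix_{i,p}(0)$. We have $\lambda_{\max}(K)\le d$, $\|y(0)\|^2\le nd$ and $\|y(0)\|_{-1}^2\ge\sum_p\xi_p^2/\lambda_2$. So $\rho\ge un\lambda_2$ forces $|\xi_p|\le d/\sqrt u$ for every $p$.

Every hyperplane section of the unit cube has volume at most $\sqrt2$ [14]. Hence the independent variables $\xi_p$ have densities at most $1/\sqrt2$, and the bound follows. ∎

### B. Fast Consensus from Open Sets

The next result isolates the friction mechanism.

**Theorem 2.** *Let Assumption 1 hold with all $k_{p,q}>0$. Let $\mathcal G$ be bipartite with parts $\mathcal U$ and $\mathcal M_1\sqcup\dots\sqcup\mathcal M_d$, where all agents in the second part have degree $\Delta$. Suppose that, for each $p$:*

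- *$\mathcal U\cup\mathcal M_p$ induces a connected graph;*
- *some vector $z_p\neq0$ with support exactly $\mathcal M_p$ sums to zero over the neighbors of each agent in $\mathcal U$.*

*Then $\rho=\Delta$ on a neighborhood of the state $z$ whose $p$-th topic is $z_p$.*

*Proof.* We have $Lz_p=\Delta z_p$ and $R(z)=\Delta$. Let $W$ be the space of zero-mean states in which each topic $p$ takes a constant value $g_p$ outside $\mathcal M_p$. Put $Q(y)=y^T(L\otimes I)y-\Delta\|y\|^2$. On $W$,

$$Q(y)=\Delta\sum_{i,p}(y_{i,p}-g_p)^2-\Delta\|y\|^2\ge0.$$

Since $z\in W$, every zero-mean $y$ satisfies $Q(y)=Q(y-z)\ge-C'\|y-z\|\operatorname{dist}(y,W)$ for a constant $C'$.

Near $z$, the differences in topic $q$ are bounded away from zero on all edges at $\mathcal M_q$. By the connectivity hypothesis, the off-diagonal part of $2E(y)$ is then at least $c'\operatorname{dist}(y,W)$, with $c'>0$. Hence $R\ge\Delta$ on a neighborhood of $z/\|z\|$.

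Choose $u'>\Delta$ with $(\Delta,u')\cap\Lambda=\emptyset$. By (3) and (4), while $\hat y$ remains in that neighborhood, its path has length at most

$$\int_\Delta^{R(0)}\frac{du}{2\sqrt{(u-\Delta)(u'-u)}}.$$

This tends to zero as $y(0)\to z$. Thus, for initial states close to $z$, $\hat y$ never leaves the neighborhood. Then $\rho\in[\Delta,u')\cap\Lambda$, so $\rho=\Delta$. ∎

### C. Fast Consensus from Random Opinions

We now show that random opinions can find such a configuration by themselves. In this subsection $\mathcal G=\mathcal H[M]$, the initial opinions $a_{i,p}$ are independent and uniform on $[-1,1]$, and

$$K=K_\kappa=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^T,\qquad0<\kappa\le\kappa_0.$$

The plan is to multiply the disagreement by $e^{2t}$ and confine the hubs to a band $[-b(t),b(t)]$ with $b$ integrable.

The letters $C,c$ denote positive constants depending only on $d$. Constants $A=A(d)\ge1$ and $\kappa_0=\kappa_0(d)\le1/(10d)$ will be fixed at the end. We assume that

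$$\Omega=M\Phi/\log^2n$$

is sufficiently large. The symbols $O,o$ refer to $\Omega\to\infty$ with $d,A,\kappa$ fixed, uniformly in the network and in time. Note that $n\ge M\ge\Omega$.

*The band.* Set

$$\varepsilon=\Phi\,\Omega^{-1/2},\quad\nu=\frac{\varepsilon}{\log(1/\varepsilon)},\quad\tau=\sqrt\nu\,\Omega^{1/8},\quad b_0=\frac\nu\tau.$$

Since $1/n\le\varepsilon\le\Omega^{-1/2}$ and $\ell\Phi\ge1$,

$$\begin{gathered}\varepsilon=o(b_0),\quad b_0=o(\tau),\quad\tau=o(1),\quad b_0^2=o(\nu),\\ \log n=o(Mb_0^2),\qquad M\ell\varepsilon^2\ge\log^2n.\end{gathered}\tag{6}$$

Define $\beta,\gamma,b$ by

$$\beta(0)=\varepsilon,\qquad\dot\beta=b=e^{-\kappa t}\gamma,\qquad\gamma=\frac{\nu}{t+\tau}+A\beta.$$

We have $\int_0^\infty e^{-\kappa t}\nu(t+\tau)^{-1}dt\le2\varepsilon$. Gronwall's inequality and differentiation give

$$\varepsilon\le\beta\le3e^{A/\kappa}\varepsilon,\qquad\gamma\le2b_0,\qquad-\Big(\kappa+\frac1{t+\tau}\Big)b\le\dot b\le Ab.\tag{7}$$

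For $t\ge1$, both $\gamma$ and $|\dot b|$ are $O(\varepsilon)$.

*Nominal trajectories.* Fix a member $m$ and suppress its index. Put $\alpha_p=|a_p|$. Let $\alpha=\alpha_w$ be the largest of these numbers, and let $\delta$ be its lead over the second largest. Define

$$\dot{\bar\theta}=G(\bar\theta):=2\kappa\sum_q(\alpha_q-\bar\theta)_+,\qquad\bar\theta(0)=0,$$

$$\bar r_p=e^{2\kappa t}(\alpha_p-\bar\theta)_+,\quad\bar X_p=\operatorname{sgn}(a_p)\bar r_p,\quad\bar f_p=\kappa\operatorname{sgn}(\bar X_p)\sum_{q\ne p}\bar r_q,$$

with $\operatorname{sgn}0=0$. This is the rescaled motion of a member whose hubs are fixed at zero.

We have $\dot{\bar r}_p=-2|\bar f_p|$, so $\bar r_p$ and $|\bar f_p|$ are nonincreasing. While the two largest $\bar r_p$ are positive, their sum is at most $2\alpha e^{-2\kappa t}$ and their difference is $\delta e^{2\kappa t}$. Once only one is positive, $\bar f=0$. Thus

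$$|\bar f_p|\le2\kappa d\alpha e^{-2\kappa t},\qquad\text{and}\qquad\delta\le2\alpha e^{-4\kappa t}\text{ if two of the }\bar r_p\text{ are positive}.\tag{8}$$

At time $t$, call the member *regular* if $\alpha\ge\sqrt\varepsilon$ and $\delta\ge12\beta$. Call it *borderline* if $|\alpha_q-\bar\theta|\le9\gamma/\alpha$ for some $q\ne w$. Its deviation from the nominal motion will be controlled by

$$Z(t)=\mathbf 1[\text{not regular}]+\alpha\mathbf 1[\text{borderline}]+\min\Big\{1,\frac{e^{3\kappa t}\beta}{\alpha}\Big\}\mathbf 1[\delta\le2\alpha e^{-4\kappa t}].$$

For a hub set $B$ and a quantity $g$ attached to members, write

$$\langle g\rangle_B=\sum_{j\in B}\sum_{m\in\mathcal N_j}g_m,\qquad N_B=\sqrt{MV(B)(P(B)+1)\log n}.$$

**Lemma 2.** *With probability at least $1-1/n$, the following hold for all topics $p$, links $e$, nonempty hub sets $B$ and times $t\ge0$.*

- (a) $|x_p^\star|\le\varepsilon/2$.
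- (b) $|\langle\bar X_p\rangle_B|+e^{\kappa t}|\langle\bar f_p\rangle_B|\le CN_B$.
- (c) $\sum_{m\in e}Z_m(t)\le CM\gamma(t)$.
- (d) *For every $u\ge b_0$, at most $4Mu$ members of $e$ have $\alpha_p\le u$. At least $M/(2d)$ members have $w=p$ and $\delta\ge\sqrt\varepsilon$.*
- (e) *For every $u\in[\tau,1]$, at least $c\kappa Mu$ members of $e$ have $\alpha\ge\frac12$, $\delta\ge\frac14$ and $\alpha_p\le\kappa u/4$.*

*Proof.* Parts (a), (d) and (e) follow from (6) and the Chernoff–Hoeffding bounds [15], with a union bound over dyadic values of $u$.

For (b), condition on all the $\alpha_{m,q}$. The signs remain independent and uniform. By (8) and monotonicity, each of $\bar r_{m,p}$ and $e^{\kappa t}|\bar f_{m,p}|$ is bounded by $1$ and has total variation at most $3$. As $t$ varies, the vectors of these coefficients are therefore covered by $Cn$ balls of $\ell^1$-radius $1$.

For a fixed vector and a fixed $B$, Hoeffding's inequality bounds the probability that the signed sum exceeds $10N_B$ in modulus by $2n^{-12(P(B)+1)}$. Since $\mathcal H$ is connected, a cut determines $B$ up to complement. So at most $2n^P$ sets have $P(B)=P$, and a union bound proves (b).

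For (c), we first bound the mean. Given $w$ and $\alpha$, the other $\alpha_q$ are independent and uniform on $[0,\alpha]$. Also $\mathbb E[1/\alpha]\le2$, $\Pr(\alpha<\sqrt\varepsilon)\le\varepsilon$ and $\Pr(\delta\le u\mid\alpha)\le du/\alpha$.

Raising $\alpha_q$ by $u$, while keeping it below $\alpha$, raises $\bar\theta$ by at most $u/2$. Indeed, $\bar\theta+u/2$ is a supersolution of the new equation, by convexity of $(\cdot)_+$ applied to the terms $q$ and $w$. Hence $\Pr(\text{borderline}\mid\alpha)\le C\gamma/\alpha^2$. These bounds give $\mathbb EZ(t)\le C\gamma(t)$. The same holds for the variable $Z^+$ in which the thresholds $12\beta$ and $9\gamma/\alpha$ are tripled.

Since $0\le Z^+\le3$ and $\log n=o(M\gamma)$, Chernoff's bound gives (c) for $Z^+$ at all times $i/n$ with $0\le i\le n^2$. Let $t'$ be the last such time not exceeding $t$. Between $t'$ and $t$, also when $t>n$, the functions $\beta$ and $\gamma$ change by a factor of at most $2$, and $\bar\theta$ changes by at most $1/n$. Thus $Z(t)\le2Z^+(t')$, which proves (c).

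For large $\Omega$, the failure probabilities sum to less than $1/n$. ∎

The rest of the argument is deterministic and takes place on this event. Put $t_1=\varepsilon/20$ and

$$X(t)=e^{2t}y(t_1+t).$$

By homogeneity, $X$ satisfies (1) with the additional term $2X$.

**Lemma 3.** *We have $|X_{m,p}(0)-a_{m,p}|\le\varepsilon$ for all members, and $|X_{j,p}(0)|<b(0)$ for all hubs.*

*Proof.* A member's opinions move at speed at most $6$. With Lemma 2(a), this gives the first claim.

For a hub $j$ and $t\le t_1$, let $h=\max_p|x_{j,p}|$. Suppose $h=x_{j,p}\ge b_0/4$; the negative case is symmetric. An adjacent member with $a_{m,p}<0$ lies below $h$, so $\sigma_p^{j,m}\le\operatorname{sgn}a_{m,p}$ for every adjacent member. By Lemma 2(b) with $B=\{j\}$, and by (6),

$$\dot x_{j,p}\le\sum_{m\in\mathcal N_j}\big[a_{m,p}+\bar f_{m,p}(0)+\varepsilon-h+\kappa d(\varepsilon+h)\big]\le-Mh/4.$$

Hence $h(t_1)\le\max\{b_0/4,e^{-M\varepsilon/80}\}=b_0/4$. Subtracting $x^\star$ proves the second claim. ∎

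In Lemmas 4 and 5 we assume that

$$|X_{j,p}(t)|\le b(t)\quad\text{for all hubs }j,\text{ all }p\text{ and all }t\le T.\tag{9}$$

For a member, put $r_p=|X_{m,p}|$. At time $t$, call topic $p$:

- *free* if $r_p>b$ throughout $[0,t]$;
- *held* if $r_p(t)\le b(t)$;
- *lagging* otherwise.

A free topic has the sign of $a_p$. Set $f_p=0$ if $p$ is held, and $f_p=\kappa\operatorname{sgn}(X_{m,p})\sum_{q\ne p}r_q$ otherwise.

A member has degree two. So its direct terms and the term $2X_{m,p}$ add up to the sum of its two hub values. Therefore

$$\dot r_p\ge-2\kappa\sum_{q\ne p}r_q-3b,\qquad\big|\dot r_p+2|f_p|\big|\le3b\ \text{ when }r_p>b.\tag{10}$$

In particular, $r_p\le\alpha_p+3b_0$ always, and $r_p\le3b_0$ if $p$ is not free.

Let $\theta(t)=2\kappa\int_0^te^{-2\kappa s}\sum_qr_q\,ds$. Integrating (10) gives

$$e^{-2\kappa t}r_p\ge\alpha_p-\theta-3\beta,\qquad e^{-2\kappa t}r_p\le\alpha_p-\theta+3\beta\ \text{ if }p\text{ is free}.\tag{11}$$

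**Lemma 4.** *Fix $t\le T$.*

1. *Suppose the member is regular at $t$. At each $s\le t$, topic $w$ is free and $r_w\ge\delta/3$. If $s\le1$, then $r_w\ge\alpha/2$. A topic $q$ can lag at $s$ only if*
$$s<1,\qquad\kappa\alpha(s+\tau)\le15b_0,\qquad\alpha_q\le Cb_0.\tag{12}$$
2. *Every member satisfies, at time $t$,*
$$|f_p-\bar f_p|\le\kappa db+C\kappa e^{-\kappa t}Z+\frac{Cb_0}{t+\tau}\mathbf 1[t<1,\ \min_q\alpha_q\le Cb_0].\tag{13}$$

*Proof.* 1) Let $s\le\min\{t,1\}$. Since $b_0=o(\alpha)$, all $r_q$ are at most $2\alpha$. So $\theta(s)\le4\kappa d\alpha s$, and (11) gives $r_w\ge\alpha/2>b$.

Suppose $q$ lags at $s$, and let $s'$ be the last earlier time at which it was held. By (10),

$$(\kappa\alpha-6b_0)(s-s')\le b(s')-b(s)\le\Big(b_0+\frac{b_0}{s+\tau}\Big)(s-s').$$

Thus $\kappa\alpha(s+\tau)\le15b_0$, which is impossible at $s=1$. Moreover, (11) gives $\alpha_q\le\theta(s)+3\beta+3b_0\le Cb_0$.

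If $t>1$, let $[1,s^*]\subset[1,t]$ be the maximal interval without lagging topics. On this interval, while some $q\ne w$ is free, (11) gives

$$r_w\ge r_q+\tfrac12\delta e^{2\kappa s}.$$

Then (10) gives $\dot r_w\ge-2\kappa dr_w-4b$, so also $r_w\ge\frac12\alpha e^{-2\kappa ds}-4\beta$. Once all topics other than $w$ are held, $\dot r_w\ge-4b$.

Let $\zeta=(\delta^d\alpha)^{1/(d+1)}\in[\delta,\alpha]$. We have $\max\{\delta e^{2\kappa s},\alpha e^{-2\kappa ds}\}\ge\zeta$ and $\zeta\ge\varepsilon^{1-1/(2d+2)}$. Hence $r_w\ge\zeta/2-8\beta\ge\zeta/3$ on $[1,s^*]$.

Since $b+|\dot b|=O(\varepsilon)=o(\zeta)$, near $s^*$ we have $r_w>b$ and $2\kappa r_w>3b+|\dot b|$. By (10), no held topic can leave the band there. Thus $s^*=t$.

2) We first bound $f_p$ for an arbitrary member. If at most one $r_q$ exceeds $b$ at time $t$, then $|f_p|\le\kappa db$. Otherwise, let $(s,t]$ be the maximal interval on which at least two do. Let $S$ be the sum of the two largest $r_q$. On this interval, $\dot S\le-2\kappa S+6b$.

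If $s=0$, then $S(0)\le2\alpha+2\varepsilon$. If $s>0$, the second largest $r_q$ leaves the band at $s$. By (10), this requires $\kappa S(s)\le3b(s)-\dot b(s)=o(e^{-\kappa s})$. Integrating in either case gives

$$|f_p|\le C\kappa e^{-\kappa t}.\tag{14}$$

If the member is regular and has two free topics, then $s=0$, and the same integration gives $|f_p|\le C\kappa\alpha e^{-\kappa t}$.

With (8), these bounds prove (13) for members that are not regular, and for regular borderline members without lagging topics. For a regular member with a lagging topic, (13) follows from (12) and $|f_p|+|\bar f_p|\le C\kappa\alpha$.

It remains to treat a regular member that is not borderline and has no lagging topic at $t$. Let $J(s)$ be the sum of $r_q(s)$ over the topics that are not free, and write $\beta=\beta(t)$. By (12),

$$2\kappa\int_0^tJ\,ds\le2\kappa d\beta+Cb_0^2/\alpha\le2\beta/\alpha.$$

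By (11), on $[0,t]$ we have

$$G(\theta+3\beta)\le\dot\theta\le G(\theta-3\beta)+2\kappa J.$$

As $G$ is nonincreasing, scalar comparison gives $|\theta-\bar\theta|\le5\beta/\alpha$.

The member is not borderline, so (11) shows that its free topics are exactly those with $\bar r_q>0$. For these, $|r_q-\bar r_q|\le8e^{2\kappa t}\beta/\alpha$. For the others, $|r_q-\bar r_q|\le b$. If only $w$ is free, then $|f_p-\bar f_p|\le\kappa db$. Otherwise $\delta\le2\alpha e^{-4\kappa t}$ by (8), and

$$|f_p-\bar f_p|\le\kappa d\,(b+8e^{2\kappa t}\beta/\alpha).$$

Combining this with (8) and (14) gives (13). ∎

We next sum over a link. Put

$$\mu(t)=\min\Big\{16\kappa d(t+\tau),\,1-\frac1{2d}\Big\},\qquad t_*=\min\{t,1\}\,\mathbf 1[t\ge\tau].$$

**Lemma 5.** *For each link $e$, topic $p$ and time $t\le T$:*

- (a) *at most $\mu M$ members have $p$ held;*
- (b) $\sum_{m\in e}|f_{m,p}-\bar f_{m,p}|\le C\kappa Mb$;
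- (c) $\sum_{m\in e}|X_{m,p}-\bar X_{m,p}|\le M(C\beta+3\mu\gamma)$;
- (d) *at least $c\kappa Mt_*$ members have $p$ held and $r_w\ge1/12$.*

*Proof.* (a) If $p$ is held, (11) gives $\alpha_p\le4\kappa dt+3b_0\le4\kappa d(t+\tau)$. A regular member with $w=p$ does not have $p$ held. Both bounds now follow from Lemma 2(d).

(b) Sum (13), using Lemma 2(c) and (d). The last term occurs only for $t<1$, and contributes at most $CMb_0^2/(t+\tau)=o(Mb)$.

(c) Let $v_p=\max\{r_p,b\}$. Then

$$|X_p-\bar X_p|\le|v_p-\bar r_p|+2v_p\mathbf 1[p\text{ not free}].$$

By (12) and Lemma 2(c) and (d), at most $CMb_0$ members have a lagging topic. The last term therefore sums to at most $2\mu Mb+CMb_0^2$.

The sum of $|v_p-\bar r_p|$ is initially at most $M\varepsilon+CMb_0^2$. By (10),

$$|\dot v_p-\dot{\bar r}_p|\le2|f_p-\bar f_p|+3b+|\dot b|\,\mathbf 1[p\text{ held}].$$

Sum and integrate, using (a), (b) and $\mu|\dot b|\le(C\kappa+A\mu)b$. Since $\mu$ is nondecreasing and $A\beta\le\gamma$, we obtain (c).

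(d) For $t\ge\tau$, take the members in Lemma 2(e) with $u=t_*$. They are regular and have $r_w\ge1/12$. They never lag, by (12) and $b_0=o(\tau)$. Since $r_w\ge1/4$ up to time $t_*$, we have $\theta(t)\ge\kappa t_*/3$. Thus $\alpha_p-\theta+3\beta<0$. By (11), $p$ is not free, so it is held. ∎

We can now prove the main result.

**Theorem 3.** *For each $d\ge2$ there is $\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0]$, there is $\Omega_0=\Omega_0(d,\kappa)$ with the following property. Let $\mathcal G=\mathcal H[M]$ and $K=K_\kappa$, and suppose*

$$M\Phi\ge\Omega_0\log^2n.$$

*If the initial opinions are independent and uniform on $[-1,1]$, then with probability at least $1-1/n$,*

$$\tfrac1{12}e^{-2t}\le\max_{i,p}|x_{i,p}(t)-x^\star_p|\le2e^{-2t}\qquad\text{for all }t\ge0.$$

*In particular, $\rho=2$ on this event.*

*Proof.* We work on the event of Lemma 2 and show that no hub reaches the edge of the band. Otherwise, by Lemma 3, there is a first time $T>0$ at which one does, in some topic $p$. By symmetry, assume that it reaches $+b(T)$.

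Let $B$ be the set of hubs with $X_{j,p}(T)=b(T)$, and write $V=V(B)$ and $P=P(B)$. Let $\mathcal M_0$ be the set of members adjacent to $B$ with $X_{m,p}(T)=b(T)$. Define

$$Y=\sum_{j\in B}(X_{j,p}-b)+\sum_{m\in\mathcal M_0}\min\{X_{m,p}-b,0\}.$$

Then $Y\le0$ before $T$, and $Y(T)=0$. We obtain a contradiction by proving that $\dot Y<0$ for almost every $t<T$ close to $T$.

At such a time, $\dot Y=\sum_{i\in\mathcal C}(\dot X_{i,p}-\dot b)$, where $\mathcal C$ consists of $B$ and the members of $\mathcal M_0$ with $p$ held. Exactly $(V+P)/2\le V$ links meet $B$. So $\mathcal C$ contains at most $\mu M(V+P)/2$ members.

*Motion of the band.* By (7) and $M\tau\to\infty$, we have $-|\mathcal C|\dot b\le C\kappa MVb$.

*Direct terms and the term $2X$.* Each member of $\mathcal C$ contributes at most $2b$. For $j\in B$ we may assume $X_{j,p}\ge(1-1/M)b$. The total is at most

$$\langle X_p\rangle_B-MVb+3Vb+\mu M(V+P)b.$$

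*Cross terms.* These cancel on edges inside $\mathcal C$. An edge from $B$ to a member with $p$ not held contributes at most $f_{m,p}+\kappa db$. Every other edge leaving $\mathcal C$ leads to a strictly lower opinion, since $t$ is close to $T$, and contributes a nonpositive amount.

On a link leaving $B$, each member counted in Lemma 5(d) has exactly one edge of this last kind. That edge contributes at most $-\kappa(1/12-b)$. By Lemma 5(b), the cross terms total at most

$$\langle\bar f_p\rangle_B+C\kappa MVb-c\kappa^2MPt_*.$$

Adding the three estimates gives

$$\dot Y\le\langle X_p\rangle_B+\langle\bar f_p\rangle_B+\mu MPb-\Big(\frac1{2d}-C\kappa\Big)MVb-c\kappa^2MPt_*.\tag{15}$$

*Random terms.* We claim that

$$e^{-\kappa t}N_B=o(MVb+MPt_*).\tag{16}$$

There are three cases, each using (6).

- If $P=0$, use $V=2\ell$ and $b\ge\varepsilon e^{-\kappa t}$.
- If $P\ge1$ and $t<\tau$, use $P\le V$ and $b\ge b_0/3$.
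- If $P\ge1$ and $t\ge\tau$, then $bt_*\ge\nu e^{-\kappa t}/2$. Use $MVb+MPt_*\ge2M\sqrt{VPbt_*}$ and $\log n=o(M\nu)$.

By Lemma 2(b), (16) controls $\langle\bar f_p\rangle_B$ at all times, and $\langle\bar X_p\rangle_B$ for $t\le1$.

For $t\le1$ we have $\mu\le C\kappa$, $\gamma\le2b$ and $\beta\le2b/A$. Lemma 5(c) then yields

$$\langle X_p\rangle_B+\mu MPb\le C(A^{-1}+\kappa)MVb+o(MVb+MPt_*).\tag{17}$$

For $t>1$ we have $t_*=1$ and $\mu MPb=o(MP)$. Let $B'$ be $B$ or its complement, chosen so that $V(B')\le\ell$. Then $V(B')\le P/\Phi$. Lemmas 2(b) and 5(c) give

$$|\langle X_p\rangle_{B'}|\le MP\Big[C\sqrt{\frac{\log n}{M\Phi}}+O(\varepsilon/\Phi)\Big]=o(MP),$$

where both sides vanish if $B'$ is empty. If $V\le\ell$, take $B'=B$. If $V>\ell$, conservation of the average gives

$$\langle X_p\rangle_B+\langle X_p\rangle_{B'}=-2\sum_{\text{hubs }j}X_{j,p}\le2(\ell+1)b\le2Vb.$$

So (17) also holds for $t>1$.

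*Conclusion.* Substituting in (15),

$$\dot Y\le-\Big(\frac1{2d}-\frac CA-C\kappa-o(1)\Big)MVb-\big(c\kappa^2-o(1)\big)MPt_*.$$

Choose $A$ large and $\kappa_0$ small in terms of $d$, and then $\Omega_0$ large in terms of $d$ and $\kappa$. The right side is negative, which is the required contradiction.

Hence (9) holds for every $T$. All entries of $X$ are at most $1+3b_0$ in modulus. By Lemma 4, the members in Lemma 2(e) keep $r_w\ge1/12$. Undoing the rescaling proves both bounds for $t\ge t_1$. For $t\le t_1$, they follow from invariance of $[-1,1]$, Lemma 2(a) and (e), and the speed bound in Lemma 3. ∎

**Corollary 1.** *Fix $d\ge2$ and $\kappa\in(0,\kappa_0]$. Consider necklaces with $K=K_\kappa$ and independent uniform initial opinions.*

1. *If $M/\ell\to0$, then $\rho\to0$ in probability.*
2. *If $M\ge\Omega_0\ell\log^2n$, then $\rho=2$ with probability at least $1-1/n$.*
3. *There are $c_1=c_1(d,\kappa)>0$ and arbitrarily large necklaces on which, with probability at least $1-1/n$,*
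$$\rho/\lambda_2\ge c_1n/\log^2n.$$

*Proof.* By Example 1, $n\lambda_2\le24M/\ell$, so Theorem 1 gives the first claim. Theorem 3 gives the second. For the third, take $M=\lceil10\Omega_0\ell\log^2\ell\rceil$ with $\ell$ large. Then $n\le\ell^3$, so the second claim applies. Finally, $\rho/\lambda_2\ge\ell^2/4$ and $n=O(\ell^2\log^2\ell)$. ∎

**Remark 1.** For every sign pattern, the weighting matrices of [1] lie between $(1-\kappa)I$ and $(1+\kappa(d-1))I$ in the semidefinite order. The smallest positive eigenvalue of the state-dependent Laplacian thus stays within a constant factor of $\lambda_2$. It gives no indication of the gain in Corollary 1.

## IV. Examples

### A. Networks of Bounded Degree

Let $d=2$, and let $\mathcal G$ be the square torus with side length divisible by $4$. Put

$$z_1(i,j)=\sin\tfrac{\pi i}2\cos\tfrac{\pi j}2,\qquad z_2(i,j)=\cos\tfrac{\pi i}2\sin\tfrac{\pi j}2.$$

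Let $\mathcal U$ be the set of sites with $i+j$ even. Then $\mathcal U\cup\operatorname{supp}z_1$ is the union of the lines with $i$ odd and the lines with $j$ even, so it is connected. Each site of $\mathcal U$ has two neighbors in $\operatorname{supp}z_1$, with opposite values. The corresponding statements hold for $z_2$.

For every $\kappa\in(0,1]$, Theorem 2 gives an open set on which $\rho=4$, whereas $\lambda_2=\Theta(1/n)$.

Next, take a necklace with $M=2d$. Give the members of each link the $2d$ signed coordinate vectors, and put the hubs at zero. Theorem 2 gives an open set on which $\rho=2$, a gain of order at least $n^2$ for fixed $d$. So the limit of order $n$ for random opinions does not extend to all open sets.

### B. Sharpness of the Deterministic Limit

On $\mathcal H[M]$, a zero-sum vector supported on the members of one link is a Laplacian eigenvector with eigenvalue $2$. These vectors span a subspace of codimension at most $3n/M$.

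For independent uniform opinions and $M\to\infty$, this subspace carries a fraction $1-o(1)$ of $\|y(0)\|^2$ in probability. The right side of (5) is then at most $(2+o(1))(1+\kappa(d-1))$. Under the hypotheses of Theorem 3, random opinions therefore attain (5) within the factor $1+\kappa(d-1)+o(1)$.

## V. Conclusion

Under Assumption 1, cross couplings leave the worst-case rate at $\lambda_2$, and they improve the rate from uniform random opinions by a factor of at most order $n$. On suitable necklaces, any fixed and sufficiently weak uniform cross coupling improves it by a factor of order at least $n/\log^2n$. We have not closed the gap of $\log^2n$, nor extended Theorem 3 beyond $\kappa\le\kappa_0$.

The acceleration results use equal direct weights, which make the surviving disagreements on different topics decay at the same speed. They also use the exact sign function. If a sigmoid replaces it in the cross terms, those terms are of third order at consensus, and our results do not apply. It remains open whether an unbounded gain can occur with high probability on networks of bounded degree.
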